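# Equivalent kernels of smoothing splines for clustered/longitudinal data with growing cluster size: a sharp threshold

Claude

*Autonomous unpublished manuscript*

## SUMMARY

For clusters of fixed size, Lin et al. (2004) showed that the generalised least squares smoothing spline is asymptotically equivalent to the seemingly unrelated kernel estimator. They stated that this remains true as the cluster size grows, and left the biases and variances in that case open. We let the cluster size $m$ and the working covariance matrix $V$ vary with the number of clusters $n$. We assume a random design on an interval with Lipschitz marginal and pairwise densities, and a bandwidth $h\to0$ with $nh^2\to\infty$. Our conditions on $V$ hold, for example, for positive exchangeable or autoregressive correlation when the pairwise densities are bounded below.

We show that, at an interior point, the weights of the two estimators are equivalent if and only if $\kappa h\to0$, where $\kappa=\operatorname{tr}(V^{-1})/1^\top V^{-1}1$. For a fixed positive exchangeable correlation the condition is $mh\to0$, so the equivalence can fail. Recentring the kernel smoother restores it for every $\kappa$. We obtain the variances when the true covariance is comparable to $V$, the bias of the linear kernel estimators, and the bias of the spline, exactly under natural boundary conditions and as a bound otherwise.

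*Some key words:* Asymptotic bias and variance; Boundary effect; Equivalent kernel; Large clusters; Non-localness; Seemingly unrelated kernel; Smoothing spline.

## 1. INTRODUCTION

With independent observations, a smoothing spline behaves like a kernel estimator with a variable bandwidth (Silverman, 1984; Nychka, 1995; Eggermont & LaRiccia, 2006). Within-cluster correlation complicates this picture. Conventional kernel estimators gain nothing from modelling it (Lin & Carroll, 2000), whereas splines do (Welsh et al., 2002). Lin et al. (2004) identified the kernel counterpart of the spline as the seemingly unrelated estimator of Wang (2003), and derived the bias and variance of the spline. Related theory for bounded cluster size is given by Lin & Carroll (2006), Zhu et al. (2008) and Carroll et al. (2009).

When the cluster size grows, most results concern estimators that ignore the correlation (Cai & Yuan, 2011; Zhang & Wang, 2016; Shimizu, 2024). Ma (2012) allowed a working correlation for regression splines and proved asymptotic normality. Her bias bound involves the condition number of the working correlation matrix, which is of order $m$ in the exchangeable case. For smoothing splines and seemingly unrelated kernels, Lin et al. (2004, § 8) stated that the equivalence persists as $m\to\infty$, and posed the calculation of biases and variances as an open problem.

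We address three questions. For which cluster sizes and working covariances are the two estimators equivalent? When they are not, does some other kernel estimator match the spline? What are the biases and variances?

Section 2 gives the estimators and our conditions, which place no limit on $m$ but require a random design with smooth densities and $nh^2\to\infty$. In § 3 we expand the weight functions, including their non-local parts, and prove that equivalence holds exactly when $\kappa h\to0$. This contains the fixed-$m$ equivalence, and shows that the statement for growing $m$ is false in general. We also show that a recentred kernel estimator needs no restriction on $\kappa$. Section 4 explains the threshold, § 5 gives biases and variances, and § 6 discusses limitations. Proofs are in the Appendix.

## 2. THE MODEL AND THE ESTIMATORS

### 2.1. *The model*

We observe $n$ independent and identically distributed clusters with
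$$Y_{ij}=\theta(T_{ij})+\varepsilon_{ij},\qquad T_{ij}\in[0,1]\qquad(i=1,\dots,n;\ j=1,\dots,m).$$
Write $Y_i,T_i,\varepsilon_i$ for the cluster vectors and $T$ for the whole design. We assume $E(\varepsilon_i\mid T_i)=0$ and $\operatorname{cov}(\varepsilon_i\mid T_i)=\Sigma$. The working covariance $V$ is nonrandom and positive definite, and $V^{-1}=(v^{jk})$. The quantities $m,V,\Sigma$ and the law of $T_i$ may depend on $n$. The function $\theta$ and the point $t\in(0,1)$ are fixed.

Let $f_j$ and $f_{jk}$ be the densities of $T_{ij}$ and $(T_{ij},T_{ik})$, and put
$$v=\operatorname{tr}(V^{-1}),\qquad \eta=\sum_jv^{jj}f_j,\qquad f=\eta/v,\qquad \kappa=\frac{v}{1^\top V^{-1}1}.$$
For functions, let $(g_1,g_2)=\int_0^1g_1g_2f$, with norm $\|\cdot\|$. For $x,y\in\mathbb R^{nm}$, let
$$\langle x,y\rangle=\frac1{nv}\sum_{i,j}v^{jj}x_{ij}y_{ij},\qquad (Mx)_{ij}=\frac1{v^{jj}}\sum_kv^{jk}x_{ik},\qquad B=I-M,$$
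with norm $\|\cdot\|_n$. In these expressions a function stands for its values at the design points.

### 2.2. *The spline and seemingly unrelated kernel estimators*

Let $J(g_1,g_2)=\int_0^1g_1^{(p)}g_2^{(p)}$, where $p\ge1$. The spline $\hat\theta_S$ minimises
$$n^{-1}\sum_i\{Y_i-g(T_i)\}^\top V^{-1}\{Y_i-g(T_i)\}+\lambda J(g,g)$$
over the Sobolev space $H^p[0,1]$. Put $h=(\lambda/v)^{1/(2p)}$, and let $\mathcal Sy$ minimise $\|y-g\|_n^2+h^{2p}J(g,g)$. The normal equations for $\hat\theta_S$ are
$$\hat\theta=\mathcal SZ,\qquad Z=MY+B\hat\theta. \tag{1}$$
The entries of $Z$ are the pseudo-observations of Lin et al. (2004).

The seemingly unrelated kernel estimator $\hat\theta_K$ solves (1) with $\mathcal S$ replaced by a weighted local polynomial smoother of degree $q\in\{0,1\}$ and bandwidth function $b(\cdot)$. Thus $\mathcal Sy(u)=\langle\ell(u,\cdot),y\rangle$, where, with $x=(s-u)/b(u)$, $P(x)=(1,\dots,x^q)^\top$ and $e_1$ the first unit vector,
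$$\ell(u,s)=b(u)^{-1}K(x)\,e_1^\top\Gamma_n(u)^{-1}P(x),\qquad \Gamma_n(u)=\big\langle1,\ b(u)^{-1}K(x)P(x)P(x)^\top\big\rangle. \tag{2}$$
This solution is the limit of Wang's iteration whenever that converges.

The kernel $K$ is symmetric and absolutely continuous, $\int K=1$, and $|K|+|K'|$ decays exponentially. For $q=0$ we require $\int_0^xK\ge0$ for all $x\ge0$, and for $q=1$ we require $K\ge0$.

Silverman's kernel has Fourier transform $(1+\xi^{2p})^{-1}$. It is admissible for $q=0$, because $\int_0^xK=\pi^{-1}\int_0^\infty\sin(x\xi)\{\xi(1+\xi^{2p})\}^{-1}d\xi$ and the factor multiplying the sine is positive and decreasing. In statements about the spline, $K$ is Silverman's kernel and
$$b(s)=\{\lambda/\eta(s)\}^{1/(2p)}=hf(s)^{-1/(2p)}. \tag{3}$$

### 2.3. *A recentred kernel estimator*

We define $\hat\theta_{RK}$ by (1), with the kernel smoother $\mathcal S$ replaced by
$$\mathcal S^\circ y=\mathcal Sy+\langle1,y-\mathcal Sy\rangle .$$
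The weighted mean residual is thus added back after each smoothing step. Mean corrections of this kind are familiar from backfitting (Buja et al., 1989; Mammen et al., 1999), and Henderson et al. (2008) used one for identification in fixed effects models.

### 2.4. *Conditions*

The constant $L$ below does not depend on $n$. Write $C=(c_{jk})=V^{-1}\Sigma V^{-1}$.

*Condition* 1. All $f_j$ and $f_{jk}$ $(j\ne k)$ are bounded by $L$ and are $L$-Lipschitz on $[0,1]$ and $[0,1]^2$, and $f\ge1/L$.

*Condition* 2. For all $j$, $\sum_k|v^{jk}|\le Lv^{jj}$. Also $\sum_j|\sum_kv^{jk}|\le L\,1^\top V^{-1}1$.

*Condition* 3. For all $g\in L_2$, $E\{g(T_i)^\top V^{-1}g(T_i)\}\ge L^{-1}v\|g-(g,1)\|^2$.

*Condition* 4. We have $h\to0$ and $nh^2\to\infty$, and $b/h$ is $L$-Lipschitz with values in $[1/L,L]$.

*Condition* 5. We have $L^{-1}V\le\Sigma\le LV$ and $\sum_{j,k}|c_{jk}|\le Lv$.

Condition 5 is used only for variances. The requirement $nh^2\to\infty$ is the random-design form of Silverman's condition that the design distribution function converge faster than $h$.

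*Remark* 1. Conditions 2, 3 and 5 are automatic if $m$, $V$ and $\Sigma$ are fixed. For varying $m\geq2$, suppose that $V^{-1}$ has nonpositive off-diagonal entries and nonnegative row sums, and that $f_{jk}\ge1/L$. Then Condition 2 holds, and so does Condition 5 if $\Sigma=V$. Moreover
$$x^\top V^{-1}x=\sum_j(V^{-1}1)_jx_j^2+\sum_{j<k}|v^{jk}|(x_j-x_k)^2 .$$
At $x=g(T_i)$ the expectation is at least $v/L$ times the variance of $g$ under the uniform law, which gives Condition 3 after enlarging $L$. Exchangeable and first-order autoregressive matrices with correlation $\rho\in[0,1)$ are of this type. For them, respectively,
$$\kappa=\frac{1+(m-2)\rho}{1-\rho},\qquad \kappa=\frac{m+(m-2)\rho^2}{(1-\rho)\{m-(m-2)\rho\}} .$$

## 3. THE EQUIVALENT KERNELS AND THE THRESHOLD FOR ASYMPTOTIC EQUIVALENCE

Three functions describe the weights. The first is the local kernel
$$k_t(s)=K\{(s-t)/b(t)\}/\{b(t)f(t)\}.$$
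The second is the resolvent $R_t=(I-Q)^{-1}Q(\cdot,t)$, where
$$Q(s,u)=-\frac{\sum_{j\ne k}v^{jk}f_{jk}(s,u)}{vf(s)f(u)},\qquad Qg(s)=\big(Q(s,\cdot),g\big).$$
The third is a boundary layer. For $z,y\ge0$, let $\Lambda_z=\int_{-z}^\infty KPP^\top$ and $K^z=K\,e_1^\top\Lambda_z^{-1}P$, and put
$$\omega(y)=\int_0^\infty K^z(y-z)\,dz-1,\qquad \omega_h(s)=\omega\Big\{\frac{s}{b(s)}\Big\}+\omega\Big\{\frac{1-s}{b(s)}\Big\}.$$
Finally let $\gamma=\int K^2$, $\phi=\int x^2K(x)\,dx$ and $\gamma_\omega=\int_0^\infty\omega^2$.

**PROPOSITION 1.** *Under Conditions 1–4, $R_t$ is well defined, $\sup_s|R_t(s)-\kappa|=O(1)$ and $0<\gamma_\omega<\infty$. With probability tending to one, each of the three estimators exists, is unique and has the form*
$$\hat\theta(t)=(nv)^{-1}\sum_iw(T_i)^\top V^{-1}Y_i, \tag{4}$$
*where the function $w$ depends on the data only through $T$.*

(i) *For $\hat\theta_S$ and $\hat\theta_{RK}$, $\ \|w-k_t-R_t\|_n=o_p(1)$.*

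(ii) *For $\hat\theta_K$, $\ \|w-k_t-R_t-\kappa\omega_h\|_n=o_p(1+\kappa h^{1/2})$.*

*Remark* 2. Since $\|k_t\|\asymp h^{-1/2}$, part (i) is accurate beyond first order, however large $\kappa$ is. For fixed $m$, a resolvent term appears in the kernel expansions of Lin & Carroll (2006). The term $\kappa\omega_h$ is then negligible.

Write each estimator as $n^{-1}\sum_{i,j}W_{ij}Y_{ij}$. The local part of $W_{ij}$ has height of order $v^{jj}/(vh)$. We compare the weights uniformly on this scale, in the manner of Silverman (1984), and also in mean square:
$$D_\infty=\max_{i,j}\frac{vh}{v^{jj}}\,|W_{K,ij}-W_{S,ij}|,\qquad D_2=\frac{\operatorname{var}\{\hat\theta_K(t)-\hat\theta_S(t)\mid T\}}{\operatorname{var}\{\hat\theta_S(t)\mid T\}} .$$

**PROPOSITION 2.** *Let the kernel estimators use $q=0$, Silverman's kernel and the bandwidth (3). Assume Conditions 1–4, and also Condition 5 for the statements about $D_2$.*

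(i) *The following are equivalent:* (a) $\kappa h\to0$; (b) $D_\infty\to0$ *in probability;* (c) $D_2\to0$ *in probability.*

(ii) *There are constants $a_n$, bounded away from zero and infinity, such that*
$$D_2=\{a_n+o_p(1)\}\frac{(\kappa h)^2}{1+\kappa h}+o_p(h).$$

(iii) *If $\hat\theta_K$ is replaced by $\hat\theta_{RK}$, then $D_\infty=O_p(h^{1/2})$ and $D_2=o_p(h)$, with no restriction on $\kappa$.*

*Remark* 3. For fixed $m$ and $V$, $\kappa$ is constant, and we recover Proposition 2 of Lin et al. (2004). In the setting of Remark 1, the equivalence extends to all $m$ for an autoregressive $V$ with fixed $\rho$. For an exchangeable $V$ with fixed $\rho>0$, it holds only if $mh\to0$. If $mh\to\infty$, the difference between the estimators is much more variable than the spline itself.

## 4. UNDERSTANDING THE THRESHOLD

Lin et al. (2004) argued that smoothers which agree at each iteration should agree at convergence. Passing to the limit, however, involves inverting $I-Q$, and this inverse multiplies constants by about $\kappa$.

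To see the effect, define $\nu$ by $\langle\nu,y\rangle=\langle1,\mathcal Sy\rangle$ for all $y$. Equation (1) gives
$$\langle1,M(Y-\hat\theta)\rangle=\langle1-\nu,Z\rangle .$$
Shifting $\hat\theta$ by a constant $\alpha$ changes the left side by only $\alpha/\kappa$. Any failure of $\mathcal S$ to preserve the weighted mean is therefore magnified $\kappa$ times, and it moves the whole curve.

The spline and recentred smoothers preserve the mean exactly, so $\nu=1$. A kernel smoother has $\nu\approx1+\omega_h$, which differs from one by order one near the endpoints. Observations there acquire extra weight of order $\kappa$ in the estimate at every interior point. This matches the height $1/h$ of the local kernel when $\kappa h\asymp1$.

## 5. THE ASYMPTOTIC BIAS AND VARIANCE

Let $\tau=\sum_jc_{jj}f_j$, and define
$$\Omega_1=\frac{\gamma\,\tau(t)}{n\,b(t)\,\eta^2(t)},\qquad \Omega_2=\frac{1^\top C1}{n(1^\top V^{-1}1)^2},\qquad \Omega_3=\frac{\gamma_\omega\{b(0)\tau(0)+b(1)\tau(1)\}}{n(1^\top V^{-1}1)^2}.$$

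**PROPOSITION 3.** *Assume Conditions 1–5.*

(i) *For $\hat\theta_S$ and $\hat\theta_{RK}$, $\ \operatorname{var}\{\hat\theta(t)\mid T\}=(\Omega_1+\Omega_2)\{1+o_p(1)\}$.*

(ii) *For $\hat\theta_K$, $\ \operatorname{var}\{\hat\theta(t)\mid T\}=(\Omega_1+\Omega_2+\Omega_3)\{1+o_p(1)\}$.*

(iii) *Suppose also that $E\{(x^\top\varepsilon_i)^4\mid T_i\}\le L(x^\top\Sigma x)^2$ for all $x$. Then each estimator, standardised by its conditional mean and variance, converges in distribution to $N(0,1)$.*

*Remark* 4. The term $\Omega_1$ is the variance in Lin et al. (2004), with the constant $\gamma=\int K^2$ that they conjectured. The term $\Omega_2$ is the variance of the generalised least squares estimator of a constant mean. For exchangeable $V=\Sigma$ with fixed $\rho>0$, the three terms have orders $(nmh)^{-1}$, $n^{-1}$ and $mh/n$. Once $mh$ is large, further observations in each cluster increase the variance of $\hat\theta_K$.

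Write $\operatorname{bias}(\hat\theta)=E\{\hat\theta(t)\mid T\}-\theta(t)$.

**PROPOSITION 4.** *Assume Conditions 1–4.*

(i) *If $\theta\in C^p[0,1]$, then $\operatorname{bias}(\hat\theta_S)=O_p(h^p)$.*

(ii) *If $\theta\in C^{2p}[0,1]$ and $\theta^{(j)}(0)=\theta^{(j)}(1)=0$ for $p\le j<2p$, then*
$$\operatorname{bias}(\hat\theta_S)=(-1)^{p-1}\lambda\,\{(I-Q)^{-1}(\theta^{(2p)}/\eta)\}(t)+o_p(h^{2p}),$$
*and the leading term is $O(h^{2p})$.*

(iii) *Let $q=1$, $\theta\in C^2[0,1]$ and $d_0=\phi b^2\theta''/2$. Then*
$$\operatorname{bias}(\hat\theta_K)=\{(I-Q)^{-1}d_0\}(t)+o_p(\kappa h^2)=\kappa(d_0,1)+O(h^2)+o_p(\kappa h^2),$$
$$\operatorname{bias}(\hat\theta_{RK})=[(I-Q)^{-1}\{d_0-(d_0,1)\}](t)+o_p(h^2)=O_p(h^2).$$

*Remark* 5. For fixed $m$ and $V$, the first formula in (iii) is that of Wang (2003). Part (ii) agrees with the recursion in the Appendix of Lin et al. (2004), with their constant $a_p$ equal to one. Their Proposition 4(i) places $1/\eta$ outside the inverse operator; the two forms coincide when $\eta$ is constant.

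The inflated bias costs the kernel estimator its rate of convergence.

**COROLLARY 1.** *Assume Condition 1, $f_{jk}\ge1/L$, and $V=\Sigma=(1-\rho)I+\rho11^\top$ with fixed $\rho\in(0,1)$. Let $m\to\infty$ with $m=o(n^{1/2})$. Let $\theta\in C^2[0,1]$ with $|(\theta'',1)|\ge1/L$, and let the kernel estimators use $q=1$ and $b\equiv h$.*

*For every bandwidth sequence satisfying Condition 4, the conditional mean squared error of $\hat\theta_K(t)$ exceeds a positive constant times $n^{-4/5}m^{-2/5}$ with probability tending to one. With $h=(nm)^{-1/5}$, those of $\hat\theta_{RK}(t)$ and the cubic spline are $O_p\{(nm)^{-4/5}+n^{-1}\}$, which is of smaller order.*

The second rate is also that of local linear smoothing under working independence with independent sampling times (Zhang & Wang, 2016). In this regime, modelling the correlation without recentring is worse than ignoring it.

## 6. DISCUSSION

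When $\kappa$ is large, the seemingly unrelated kernel estimator should be recentred. The correction needs only one weighted mean per smoothing step.

Our results have several limits. Condition 1 excludes a common fixed grid. It also excludes visit times formed by sorting independent draws, unless $V$ and $\Sigma$ are exchangeable, in which case the labels can be permuted at random. We have not treated a working covariance that is estimated or depends on the covariates, as with random slopes. We have not derived the bias of the average kernel estimator, $q=0$. Without the boundary conditions in Proposition 4(ii), we prove only the bound in Proposition 4(i).

## APPENDIX

### *Proofs*

*Conventions.* Put $\delta=(nh)^{-1/2}$, so that $\delta=o(h^{1/2})$. The symbol $\lesssim$ hides constants free of $n$; for random quantities it is asserted with probability tending to one. The letter $a$ denotes a positive constant that may change. Factors $O_p(\cdot)$ and $o_p(\cdot)$ never depend on the functions or vectors over which an inequality is asserted.

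On $\mathcal H=H^1[0,1]$ we use $\|g\|_h^2=\int(g^2+h^2g'^2)$. Such scaled Sobolev norms are standard for splines; see Eggermont & LaRiccia (2006). For vectors, put
$$\|x\|_*=\sup\{\langle|x|,|g|\rangle:\|g\|_h\le1\}.$$
Let $\|g\|_{\rm Lip}$ be the supremum norm plus the Lipschitz constant, and let
$$\psi=\sum_j(V^{-1}1)_jf_j\big/(f\,1^\top V^{-1}1).$$
By Conditions 1 and 2, $\psi$ and $Q(\cdot,\cdot)$ are bounded and Lipschitz uniformly in $n$, and $\kappa\ge1/L$. Also $(\psi,1)=1$ and $(I-Q)1=\psi/\kappa$.

The matrices $M$ and $B$ are self-adjoint for $\langle\cdot,\cdot\rangle$ and have bounded absolute row sums. They are therefore bounded in both $\|\cdot\|_n$ and the maximum norm. For nonrandom functions, $E\langle g_1,g_2\rangle=(g_1,g_2)$ and $E\langle Bg_1,g_2\rangle=(Qg_1,g_2)$.

**LEMMA A1.** *Let $A$ be a nonrandom $m\times m$ matrix with $\sum_{j,k}|A_{jk}|\lesssim1$. Let $\Delta(g_1,g_2)$ be $n^{-1}\sum_ig_1(T_i)^\top Ag_2(T_i)$ minus its expectation for fixed $g_1,g_2$.*

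(a) *For nonrandom $g_1,g_2$, $\ E\Delta(g_1,g_2)^2\lesssim n^{-1}\|g_1\|^2\|g_2\|_\infty^2$.*

(b) *For nonrandom $g_1$ and all $g_2\in\mathcal H$, $\ |\Delta(g_1,g_2)|\le O_p(\delta)\|g_1\|\,\|g_2\|_h$.*

(c) *For all $g_1,g_2\in\mathcal H$, $\ |\Delta(g_1,g_2)|\le o_p(1)\|g_1\|_h\|g_2\|_h$.*

*Proof.* Part (a) follows from Minkowski's inequality and $f_j\le L$. Expand $g\in\mathcal H$ as $\sum_l\alpha_l\varphi_l$ in the orthonormal cosine basis, which is uniformly bounded. Then $\|g\|_h^2=\sum_l\alpha_l^2/\mu_l$, where $\mu_l=(1+\pi^2h^2l^2)^{-1}$ and $\sum_l\mu_l\lesssim1/h$. The series converges uniformly.

By the Cauchy–Schwarz inequality, the squared norms of the forms in (b) and (c) are at most $\sum_l\mu_l\Delta(g_1,\varphi_l)^2$ and $\sum_{l,l'}\mu_l\mu_{l'}\Delta(\varphi_l,\varphi_{l'})^2$. By (a), their expectations are $O(\delta^2\|g_1\|^2)$ and $O\{(nh^2)^{-1}\}$. ∎

The same expansion gives $\|g\|_\infty\lesssim h^{-1/2}\|g\|_h$. Apply the lemma with $A$ equal to $\operatorname{diag}(v^{jj})/v$, to $\operatorname{diag}(V^{-1}1)/1^\top V^{-1}1$, to the off-diagonal part of $V^{-1}/v$, and to their entrywise absolute values. For all $g\in\mathcal H$, all vectors $x$ and nonrandom $g_1$, we obtain
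$$\big|\|g\|_n-\|g\|\big|\le o_p(1)\|g\|_h,\qquad \|x\|_*\lesssim\|x\|_n, \tag{A1}$$
$$\kappa\langle M1,g\rangle=(\psi,g)+O_p(\delta)\|g\|_h,\qquad \kappa\|M1\|_*=O_p(1),\qquad \|Bg_1\|_*=O_p\Big(\int|g_1|+\delta\|g_1\|\Big). \tag{A2}$$
The last bound uses $f_{jk}\le L$.

**LEMMA A2.** *The operator $I-Q$ is invertible on $L_2$, and $\|(I-Q)^{-1}y-\kappa(y,1)\|\lesssim\|y\|$. Moreover $\|R_t-\kappa\|_{\rm Lip}\lesssim1$. For continuous $y$,*
$$\{(I-Q)^{-1}y\}(t)=y(t)+(R_t,y)=\kappa(y,1)+O(\|y\|_\infty).$$

*Proof.* Suppose that $(I-Q)g=y$. Put $g_1=g-\kappa(y,1)$ and $g_0=g_1-(g_1,1)$. Then $(I-Q)g_1=y_1$, where $y_1=y-(y,1)\psi$ satisfies $(y_1,1)=0$. Condition 3 gives $\|g_0\|^2\lesssim(g_1,y_1)=(g_0,y_1)$, so $\|g_0\|\lesssim\|y\|$.

Since $Q$ is self-adjoint, $0=\kappa(y_1,1)=(g_1,\psi)$. Hence $(g_1,1)=-(g_0,\psi)$ and $\|g_1\|\lesssim\|y\|$. Taking $y=0$ shows that $I-Q$ is injective. As $Q$ is compact, $I-Q$ is invertible.

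For $y=Q(\cdot,t)$ we have $(y,1)=1-\psi(t)/\kappa$, so $\|R_t-\kappa\|\lesssim1$. The identity
$$R_t-\kappa=Q(R_t-\kappa)+Q(\cdot,t)-\psi \tag{A3}$$
then gives the Lipschitz bound. The last assertion follows from $(I-Q)^{-1}=I+Q(I-Q)^{-1}$ and self-adjointness. ∎

**LEMMA A3.** *The function $\omega$ is continuous, $|\omega(y)|\lesssim e^{-ay}$ and $\gamma_\omega>0$. If $\|g\|_{\rm Lip}\lesssim1$, then $\int\omega_h^2g=\gamma_\omega\{b(0)g(0)+b(1)g(1)\}+o(h)$.*

*Proof.* For $q=0$ we have $\Lambda_z\ge1/2$, and for $q=1$ we have $\Lambda_z\ge\Lambda_0>0$. By symmetry, $e_1^\top\Lambda_\infty^{-1}P=1$. Hence $|K^z(x)-K(x)|\lesssim e^{-az-a|x|}$. Continuity and decay follow from
$$\omega(y)=\int_0^\infty(K^z-K)(y-z)\,dz-\int_y^\infty K. \tag{A4}$$

For $q=0$, $\omega(0)=\int_0^\infty\Lambda_z^{-1}\,d\Lambda_z-1=\log2-1\ne0$.

For $q=1$, the definition of $K^z$ gives $\int_0^\infty yK^z(y-z)\,dy=z$. Therefore
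$$\int_0^\infty y(K^z-K)(y-z)\,dy=-\int_z^\infty(x-z)K(x)\,dx .$$
Each term of (A4) thus contributes $-\phi/4$ to $\int_0^\infty y\,\omega(y)\,dy$, which equals $-\phi/2\ne0$.

In both cases $\gamma_\omega>0$. The last statement follows by rescaling at each endpoint and dominated convergence. ∎

In particular, $\|\omega_h\|_n=O_p(h^{1/2})$ and $\langle1,|\omega_h|\rangle=O_p(h)$. By (A2), $\|B\omega_h\|_*=O_p(h)$ and $\|Bk_t\|_*=O_p(1)$.

Each of the three smoothers can be written as $\mathcal Sy(u)=\langle\ell_u,y\rangle$, with $\ell_u=\ell(u,\cdot)\in\mathcal H$. Put $\mathcal S^*x(s)=\langle x,\ell(\cdot,s)\rangle$ and $\nu=\mathcal S^*1$. Let $\iota=1$ for the uncentred kernel smoother, and $\iota=0$ for the other two.

**LEMMA A4.** *Each smoother satisfies the following.*

(a) $\mathcal S1=1$, $\ \|\mathcal Sy\|_h\le O_p(1)\|y\|_n$ *and* $\|\mathcal S^*x\|_h\le O_p(1)\|x\|_*$.

(b) $\|\mathcal S^*g-g\|_n\le o_p(1)\|g\|_{\rm Lip}$.

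(c) $\|\ell_t-k_t\|_n=o_p(1)$ *and* $\|\ell_t-k_t\|_h=O_p(1)$.

(d) *If $\iota=0$, then $\nu=1$. If $\iota=1$, then $\|\nu\|_\infty=O_p(1)$ and $\|\nu-1-\omega_h\|_n=o_p(h^{1/2})$.*

*Proof for the spline.* Here $\ell$ is the reproducing kernel of $\langle g_1,g_2\rangle+h^{2p}J(g_1,g_2)$. Hence $\mathcal S^*=\mathcal S$ and $\nu=\mathcal S1=1$.

Let $N(g)^2=\|g\|^2+h^{2p}J(g,g)$. The Sobolev interpolation inequality (Adams & Fournier, 2003, Ch. 5) gives $h^j\|g^{(j)}\|\lesssim N(g)$ for $j\le p$. Thus $\|g\|_h\lesssim N(g)$, and $\|g^{(j)}\|_\infty\lesssim h^{-j-1/2}N(g)$ for $j<p$. By (A1),
$$N(g)^2\lesssim\|g\|_n^2+h^{2p}J(g,g). \tag{A5}$$
For $g=\mathcal Sx$ the right side equals $\langle x,\mathcal Sx\rangle$. So $N(\mathcal Sx)\lesssim\|x\|_*$, which proves (a).

For (b), let $\tilde g$ be a mollification at scale $h$ of a Lipschitz extension of $g$. By the minimising property,
$$\|\mathcal Sg-g\|_n^2\le\|\tilde g-g\|_n^2+h^{2p}J(\tilde g,\tilde g)\lesssim h^2\|g\|_{\rm Lip}^2 .$$

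For (c), note that $(-1)^ph^{2p}k_t^{(2p)}+f(t)k_t$ is the unit point mass at $t$. The derivatives of $K$ decay exponentially. Integration by parts therefore gives
$$f(t)\int k_tg+h^{2p}J(k_t,g)=g(t)+O(e^{-a/h})N(g).$$
Replacing $f(t)\int k_tg$ by $(k_t,g)$ costs $O(h^{1/2})\|g\|$. Replacing that by $\langle k_t,g\rangle$ costs $O_p(\delta h^{-1/2})\|g\|_h$, by Lemma A1(b). Hence
$$\langle k_t-\ell_t,g\rangle+h^{2p}J(k_t-\ell_t,g)=o_p(1)N(g).$$
Taking $g=k_t-\ell_t$ and using (A5) gives $N(\ell_t-k_t)=o_p(1)$.

*Proof for the kernel smoother.* The weighted design distribution function is a convex combination of $m$ empirical distribution functions, each based on $n$ independent points. By the Dvoretzky–Kiefer–Wolfowitz inequality, its expected uniform distance from $\int_0^sf$ is $O(n^{-1/2})=o(h)$.

It follows that every interval of length $h$ has weighted empirical mass $\lesssim h$. Integration by parts also gives $\sup_u|\Gamma_n(u)-\Gamma(u)|=o_p(1)$, where $\Gamma=E\Gamma_n$. For $u\le3/4$,
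$$\Gamma(u)=f(u)\Lambda_{u/b(u)}+O(h),$$
and the reflected statement holds for $u\ge1/4$. So $\Gamma_n^{-1}$ is uniformly bounded. Lemma A1(a) gives $E|\Gamma_n(u)-\Gamma(u)|^2\lesssim\delta^2$, uniformly in $u$.

Put $G(x)=h^{-1}e^{-a|x|/h}$. Since $|b'|\lesssim h$, differentiation of (2) gives $|\partial_u\Gamma_n|\lesssim1/h$ and, almost everywhere in the variable of differentiation,
$$|\ell|+h|\partial_u\ell|+h|\partial_s\ell|\lesssim G(u-s),\qquad \sup_u\langle1,G(u-\cdot)\rangle\lesssim1. \tag{A6}$$
Clearly $\mathcal S1=1$. The bound on $\|\nu\|_\infty$ is immediate from (A6), and that on $\|\mathcal Sy\|_h$ follows by the Schur test.

Next, $|\mathcal S^*x(s)|+h|(\mathcal S^*x)'(s)|\lesssim\langle|x|,G(\cdot-s)\rangle$. For $g\in L_2$, with $*$ denoting convolution,
$$\int|g(s)|\,\langle|x|,G(\cdot-s)\rangle\,ds=\langle|x|,G*|g|\rangle\le\|x\|_*\,\big\|G*|g|\big\|_h\lesssim\|x\|_*\|g\|,$$
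because $h|G'|=aG$. Duality completes the proof of (a).

Since $\Gamma_n(t)=f(t)\Lambda_\infty+O_p(h+\delta)$, we have $\|\ell_t-k_t\|_h=O_p\{(h+\delta)h^{-1/2}\}=o_p(1)$. This proves (c).

For (d), let $\nu_1(s)=\int\ell(u,s)f(u)\,du$, and define $\nu_2$ in the same way with $\Gamma$ in place of $\Gamma_n$. By Lemma A1(b) and part (a),
$$\langle\nu-\nu_1,y\rangle=\langle1,\mathcal Sy\rangle-(1,\mathcal Sy)=O_p(\delta)\|y\|_n .$$
Thus $\|\nu-\nu_1\|_n=O_p(\delta)$. The Schur test gives $\|\nu_1-\nu_2\|_n^2\lesssim\int|\Gamma_n-\Gamma|^2=O_p(\delta^2)$.

Now take $s\le1/2$. In the integral for $\nu_2(s)$, replace $b(u)$ by $b(s)$ and $\Gamma(u)/f(u)$ by $\Lambda_{u/b(s)}$. We have $|b(u)/b(s)-1|\lesssim|u-s|$ and $|\partial_z\Lambda_z|\lesssim e^{-az}$. Hence for $u\le3/4$ the integrand changes by at most a multiple of $(h+|u-s|)G(u-s)$. The range $u>3/4$ contributes an exponentially small amount. Therefore
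$$\nu_2(s)=\int_0^\infty K^z\{s/b(s)-z\}\,dz+O(h)=1+\omega_h(s)+O(h)$$
uniformly, and by reflection the same holds for $s\ge1/2$. As $\delta+h=o(h^{1/2})$, (d) follows.

Finally, $\mathcal S^*g(s)-g(s)=\langle g-g(s),\ell(\cdot,s)\rangle+g(s)\{\nu(s)-1\}$. Together with (A6) and (d), this gives (b).

*Proof for the recentred smoother.* Let $\ell,\mathcal S,\nu$ refer to the uncentred smoother. The recentred one has kernel $\ell(u,s)+1-\nu(s)$ and adjoint $x\mapsto\mathcal S^*x+\langle x,1\rangle(1-\nu)$. It and its adjoint both fix constants. The remaining claims follow from $\|1-\nu\|_n=O_p(h^{1/2})$, $\|\nu\|_h=O_p(1)$ and $|\langle x,1\rangle|\le\|x\|_*$. ∎

**Proof of Proposition 1.** Lemmas A2 and A3 give the statements about $R_t$ and $\gamma_\omega$. Suppose that $w\in\mathcal H$ solves
$$w=\ell_t+\mathcal S^*Bw. \tag{A7}$$
By (1), $Z-B\mathcal SZ=MY$. Hence $\hat\theta(t)=\langle w-\mathcal S^*Bw,Z\rangle=\langle w,MY\rangle$, which is (4). Taking the inner product of (A7) with $1$ gives
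$$\langle w,M1\rangle=1. \tag{A8}$$

*Step* 1. Suppose that a vector $x$ and a Lipschitz function $g$ satisfy $|\langle x-g,g_2\rangle|\le\alpha\|g_2\|_h$ for all $g_2\in\mathcal H$. Take $g_2=\mathcal Sy$ and use Lemma A4(a) and (b). This gives
$$\|\mathcal S^*x-g\|_n\le O_p(1)\alpha+o_p(1)\|g\|_{\rm Lip}.$$
We apply this to $(x,g)=(Br,Qr)$, $(Bk_t,Q(\cdot,t))$ and $(\kappa M1,\psi)$. The hypothesis follows from Lemma A1 and (A2), together with $\|Qr\|_{\rm Lip}\lesssim\|r\|$ and $\|Qk_t-Q(\cdot,t)\|_\infty=O(h)$. Using also Lemma A4(c), we obtain, for all $r\in\mathcal H$,
$$\|\mathcal S^*Br-Qr\|_n\le o_p(1)\|r\|_h,\quad \|\mathcal S^*B\ell_t-Q(\cdot,t)\|_n=o_p(1),\quad \|\kappa\mathcal S^*M1-\psi\|_n=o_p(1). \tag{A9}$$
Lemma A4(c) and (d) also give
$$\|B\ell_t\|_*=O_p(1),\qquad \|B(\nu-1)\|_*=\iota\,o_p(h^{1/2}). \tag{A10}$$

*Step* 2. Put $\beta=\langle w-\ell_t,1\rangle$ and write $w=\ell_t+\beta\nu+r$. Since $\langle\nu,1\rangle=1$, we have $\langle r,1\rangle=0$. Using $B\nu=B(\nu-1)+1-M1$ in (A7), we find
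$$r=\mathcal S^*\{Br+B\ell_t+\beta B(\nu-1)-\beta M1\}. \tag{A11}$$
Define
$$X=1+\|r\|_h+|\beta|(\iota h^{1/2}+\kappa^{-1}),\qquad g=\beta+r,$$
$$y=(I-Q)g-Q(\cdot,t)=r-Qr+\beta\psi/\kappa-Q(\cdot,t).$$
By (A9)–(A11), $\|y\|_n=o_p(1)X$. Also $\|y\|_h\lesssim X$. Hence $\|y\|=o_p(1)X$ by (A1).

*Step* 3. The mean of $y$ needs a sharper bound, because $(I-Q)^{-1}$ multiplies it by $\kappa$. From the definition of $y$,
$$\kappa(y,1)=\beta+(r,\psi)+\psi(t)-\kappa .$$
From (A8),
$$\kappa=\kappa\langle\ell_t,M1\rangle+\beta\kappa\langle\nu-1,M1\rangle+\beta+\kappa\langle r,M1\rangle .$$
By (A2), the first term on the right is $\psi(t)+o_p(1)$, since $\|\ell_t\|_h=O_p(h^{-1/2})$. The last term is $(r,\psi)+o_p(1)\|r\|_h$.

The second term vanishes if $\iota=0$. If $\iota=1$, then $\|\nu\|_h=O_p(1)$, so (A2), Lemma A1(b) and Lemma A4(d) give
$$\kappa\langle\nu-1,M1\rangle=\langle\psi,\nu-1\rangle+O_p(\delta)=\langle\psi,\omega_h\rangle+o_p(h^{1/2})=o_p(h^{1/2}).$$
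Therefore $\kappa(y,1)=o_p(1)X$. Since $g-R_t=(I-Q)^{-1}y$, Lemma A2 yields
$$\|g-R_t\|=o_p(1)X. \tag{A12}$$

*Step* 4. Because $\langle r,1\rangle=0$, Lemma A1(b) gives $(r,1)=O_p(\delta)\|r\|_h$. With (A12), Lemma A2 and (A1), this implies
$$|\beta-\kappa|+\|r\|_n\le O_p(1)+o_p(1)X .$$
By (A11), Lemma A4(a), (A2) and (A10),
$$\|r\|_h\le O_p(1)\{1+\|r\|_n+|\beta|(\iota h^{1/2}+\kappa^{-1})\}.$$
Combining these bounds gives $X\le O_p(1+\iota\kappa h^{1/2})+o_p(1)X$. Hence
$$X+|\beta-\kappa|=O_p(1+\iota\kappa h^{1/2}). \tag{A13}$$
Thus $\|g-R_t\|_h=O_p(1+\iota\kappa h^{1/2})$, and by (A1) the bound (A12) also holds in $\|\cdot\|_n$. Parts (i) and (ii) now follow from $w=\ell_t+g+\beta(\nu-1)$ and Lemma A4(c) and (d). For $\iota=0$ we have also shown that $\|w-k_t-R_t\|=o_p(1)$.

*Step* 5. It remains to prove existence and uniqueness. Let $w$ be any solution of $w=\mathcal S^*Bw$. Repeat Steps 2–4 with $\ell_t$, $Q(\cdot,t)$, $R_t$, the right side of (A8) and the term $1$ in $X$ all replaced by zero. We obtain $\|g\|=o_p(1)X$, then $|\beta|+\|r\|_n\le o_p(1)X$, and finally $X\le o_p(1)X$, uniformly over such $w$.

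So, with probability tending to one, $X=0$ and $w=0$. On this event $I-\mathcal S^*B$ and its adjoint $I-B\mathcal S$ are invertible on $\mathbb R^{nm}$. Hence (A7) and (1) have unique solutions. ∎

Let $c(x,y)=(nv)^{-1}\sum_ix_i^\top Cy_i$ and $c(x)=c(x,x)$. The conditional variance of (4) is $c(w)/(nv)$.

**LEMMA A5.** *Under Conditions 1–5, $c(x)\lesssim\|x\|_n^2$. The quantities $c(k_t)$, $c(\kappa1)$ and $c(\kappa\omega_h)$ equal $1+o_p(1)$ times, respectively,*
$$nv\Omega_1\asymp h^{-1},\qquad nv\Omega_2\asymp\kappa,\qquad nv\Omega_3\asymp\kappa^2h .$$
*The three functions are asymptotically orthogonal for $c$, in that their correlations are $o_p(1)$.*

*Proof.* Condition 5 gives $L^{-1}V^{-1}\le C\le LV^{-1}$. This implies the first claim, as well as $\tau\asymp v$ and $1^\top C1\asymp v/\kappa$. Exactly, $c(\kappa1)=nv\Omega_2$. For nonrandom $g_1,g_2$, Condition 5 and Lemma A1(a) give
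$$c(g_1,g_2)=v^{-1}\int g_1g_2\tau+O\Big(\int|g_1|\int|g_2|\Big)+O_p(n^{-1/2})\|g_1\|\,\|g_2\|_\infty .$$
As $n^{-1/2}=o(h)$, this and Lemma A3 give the claims for $c(k_t)$ and $c(\kappa\omega_h)$. They also give $c(k_t,\omega_h)=o_p(1)$.

For any vector $z$ of signs, $z^\top C1\le(z^\top Cz\cdot1^\top C1)^{1/2}\lesssim v\kappa^{-1/2}$. So $\sum_j|(C1)_j|\lesssim v\kappa^{-1/2}$, and $E|c(g_1,1)|\lesssim\kappa^{-1/2}\int|g_1|$. The correlations of the constant function with $k_t$ and with $\omega_h$ are therefore $O_p(h^{1/2})$. ∎

**Proof of Proposition 2.** By Proposition 1, $w_K-w_S=\kappa\omega_h+e$ with $\|e\|_n=o_p(1+\kappa h^{1/2})$. Also $\|w_S-k_t-\kappa\|_n=O_p(1)$. Lemma A5 then gives
$$D_2=\{1+o_p(1)\}\,\Omega_3/(\Omega_1+\Omega_2)+o_p(h).$$
This proves (ii) and the equivalence of (a) and (c). Since $\|w_{RK}-w_S\|_n=o_p(1)$, it also follows that $D_2=o_p(h)$ in (iii).

Next, $W_{ij}=(v^{jj}/v)(Mw)_{ij}$, so $D_\infty=h\max_{i,j}|\{M(w_K-w_S)\}_{ij}|$. For each estimator, (A13), Lemma A4(c) and (d), and $\|\cdot\|_\infty\lesssim h^{-1/2}\|\cdot\|_h$ give
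$$\|w-k_t-\kappa\|_\infty=O_p(h^{-1/2}+\iota\kappa).$$
Hence $D_\infty=O_p(h^{1/2}+\kappa h)$ for $\hat\theta_K$, and $D_\infty=O_p(h^{1/2})$ for $\hat\theta_{RK}$. This completes (iii) and shows that (a) implies (b).

Conversely, Lemmas A1(a) and A3 give
$$\langle M\omega_h,\omega_h\rangle=\|\omega_h\|^2+O(h^2)+O_p(n^{-1/2}h^{1/2})\gtrsim h .$$
Therefore, for some $a>0$,
$$a\kappa h-o_p(h^{1/2}+\kappa h)\le\langle M(w_K-w_S),\omega_h\rangle\le h^{-1}D_\infty\langle1,|\omega_h|\rangle=O_p(1)D_\infty .$$
So (b) implies (a). ∎

**Proof of Proposition 3.** By Proposition 1, $w=k_t+\kappa+\iota\kappa\omega_h+e$, where
$$\|e\|_n^2=O_p(1)+\iota\,o_p(\kappa^2h)=o_p(h^{-1}+\iota\kappa^2h).$$
Parts (i) and (ii) follow from Lemma A5.

For (iii), put $\sigma_i^2=(nv)^{-1}w(T_i)^\top Cw(T_i)$, so that $\sum_i\sigma_i^2=c(w)$. Then
$$\max_i\sigma_i^2\lesssim n^{-1}(h^{-2}+\kappa+\iota\kappa^2)+\|e\|_n^2=o_p\{c(w)\}.$$
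Given $T$, the summands in (4) are independent. Their fourth-moment Lyapunov ratio is at most $L\max_i\sigma_i^2/c(w)$, which tends to zero in probability. ∎

**Proof of Proposition 4.** For the spline, (A7) states that $\langle Mw,g\rangle+h^{2p}J(w,g)=g(t)$ for all $g\in H^p[0,1]$. Hence
$$\operatorname{bias}(\hat\theta_S)=-h^{2p}J(w,\theta).$$
By (A11), (A13) and $N(\mathcal Sx)\lesssim\|x\|_*$, we have $N(r)=O_p(1)$. Also $N(\ell_t-k_t)=o_p(1)$, and $J$ annihilates the constant $\beta$. Thus $J(w-k_t,\theta)=O_p(h^{-p})$. Since $\int|k_t^{(p)}|\lesssim h^{-p}$, part (i) follows.

Under the boundary conditions, $J(w,\theta)=(-1)^p(w,y)$ with $y=\theta^{(2p)}/f$. Because $\|w-k_t-R_t\|=o_p(1)$,
$$(w,y)=y(t)+(R_t,y)+o_p(1).$$
Moreover $(y,1)=\int\theta^{(2p)}=0$. Lemma A2 gives part (ii).

For (iii), put $d=\mathcal S\theta-\theta$. By (A7), $\langle w,\theta\rangle=\mathcal S\theta(t)+\langle Bw,\mathcal S\theta\rangle$. The bias of either kernel estimator is therefore
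$$d(t)+\langle Bw,d\rangle. \tag{A14}$$

Consider first the uncentred smoother. It reproduces linear functions, so Taylor's theorem and (A6) give $\|d\|_\infty\lesssim h^2$. The local moments of orders up to three converge uniformly, by the argument used for $\Gamma_n$. Hence $d-d_0=o_p(h^2)$ uniformly on $[h^{1/2},1-h^{1/2}]$.

Let $x$ be any of the vectors $1$, $\kappa M1$, $Bk_t$ and $B(R_t-\kappa)$. By Conditions 1 and 2, $E\langle|x|,1_F\rangle$ is at most a constant times the Lebesgue measure of the set $F$. With Lemma A1(a), this gives
$$\langle x,d\rangle=E\langle x,d_0\rangle+o_p(h^2). \tag{A15}$$
For the recentred smoother, $d$ is replaced by $d-\langle d,1\rangle$. The same statements then hold with $d_0$ replaced by $d_0-(d_0,1)$. We use $d$ and $d_0$ for either pair.

Put $e=w-k_t-R_t$. Then
$$Bw=\kappa1-\kappa M1+Bk_t+B(R_t-\kappa)+Be .$$
By (A15), the three middle terms contribute
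$$\big(-\psi+Qk_t+Q(R_t-\kappa),\,d_0\big)+o_p(h^2)$$
to $\langle Bw,d\rangle$. By (A3), this equals $(R_t-\kappa,d_0)+o_p(h^2)$. Thus (A14) is
$$d_0(t)+(R_t,d_0)+\kappa\{\langle d,1\rangle-(d_0,1)\}+O_p(h^2)\|e\|_n+o_p(h^2).$$
For $\hat\theta_K$, the difference in braces is $o_p(h^2)$ and $\|e\|_n=o_p(\kappa)$. For $\hat\theta_{RK}$, both terms in braces are zero and $\|e\|_n=o_p(1)$. Lemma A2 completes the proof. ∎

**Proof of Corollary 1.** Remark 1 applies, and $v\asymp\kappa\asymp m$. By Propositions 3(ii) and 4(iii), the conditional mean squared error of $\hat\theta_K(t)$ is
$$\gtrsim(nmh)^{-1}+m^2h^4\ge\{(nmh)^{-1}\}^{4/5}(m^2h^4)^{1/5}=n^{-4/5}m^{-2/5}.$$
For $\hat\theta_{RK}$ and the cubic spline, Propositions 3(i), 4(i) and 4(iii) give the bound $O_p\{(nmh)^{-1}+n^{-1}+h^4\}$. The choice $h=(nm)^{-1/5}$ satisfies Condition 4 and yields the stated rate. That rate is of smaller order because $m\to\infty$ and $m^2=o(n)$. ∎
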